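# Log-Concave Consensus Monte Carlo at Gaussian Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are divided among $b$ machines and every likelihood contribution is Gaussian, a $d$-dimensional posterior can be assembled from $O(d^2)$ numbers per machine. We consider contributions that are only log-concave, and may be non-smooth, ill-conditioned and unlike one another. We show that the marginal likelihood can be estimated to any relative accuracy $\varepsilon\le 1/2$ with $\tilde O(d^2/\varepsilon^2)$ bits per machine, including all preprocessing. Earlier bounds were at least cubic in $d$. Up to logarithms, the total communication is optimal in $b$, $d$ and $\varepsilon$ simultaneously, and at constant accuracy it is optimal even for well-conditioned Gaussian models. We also obtain $N$ effective posterior samples with $\tilde O(d^2\sqrt N+d^{3/2}N)$ bits per machine. The method anneals a smoothed instrumental model, using a velocity jump process that exchanges two scalars per event and a preconditioner maintained on several time scales.

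## 1 Introduction

Suppose that a data set is held in blocks on $b$ machines. The posterior density of a parameter $z\in\mathbb R^d$ is then
$$\pi(z)=\frac1{\mathcal Z}\prod_{j=1}^b f_j(z),\tag{1}$$
where $f_j$ is known only to machine $j$ and the prior has been absorbed into $f_1$. One wishes to compute the marginal likelihood $\mathcal Z$, and expectations under $\pi$, with little communication.

If every $f_j$ is Gaussian, each machine can describe its term by a vector and a $d\times d$ matrix. This is the case in which Consensus Monte Carlo (Scott et al., 2016) is exact. Rendell et al. (2021) introduced Global Consensus Monte Carlo to dispense with Gaussianity. They allow repeated communication, smooth each $f_j$ with a kernel, and gradually reduce the amount of smoothing. This raises the question of how much extra communication such generality requires. We show that, for the marginal likelihood of a log-concave model, it requires only logarithmic factors.

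Write $U_j=-\log f_j$ and $U=\sum_jU_j$.

**Assumption 1.** Each $U_j:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous. For a known $R\ge2$, we have $U\le R$ on some unknown ball of radius $1/R$, and $U(z)\ge|z|/R-R$ for all $z$.

Hard constraints are allowed, so $\mathcal Z$ may be the volume of an intersection of convex bodies. The parameter $R$ enters our bounds only through
$$\ell=\log(bdRN/\varepsilon),$$
where $N=1$ in Theorem 1. The notation $\tilde O$ hides a fixed power of $\ell$, and $C,c$ denote absolute constants that may change from line to line.

The machines exchange messages with a central node. All nodes share a source of randomness, and local computation is free. The *cost* of a protocol is the largest number of bits sent and received by any one machine.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$ there is a protocol of cost $\tilde O(d^2/\varepsilon^2)$ whose output satisfies $|\hat{\mathcal Z}/\mathcal Z-1|\le\varepsilon$ with probability at least $3/4$.*

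*Conversely, let $b\ge2$ and $d\ge C\log(d/\varepsilon)$. On some instance with $R=d$, any protocol with this guarantee exchanges a total of at least*
$$\frac{c\,b\,d^2}{\varepsilon^2\log^5(d/\varepsilon)}-Cb\log(bd/\varepsilon)\quad\text{bits.}$$

**Theorem 2.** *Under Assumption 1, a protocol of cost $\tilde O(d^2\sqrt N+d^{3/2}N)$ returns points $Z^1,\dots,Z^N$, each with law within $\varepsilon$ of $\pi$ in total variation, such that for every measurable $\varphi$ with $|\varphi|\le1$,*
$$\mathbb E\Big[\Big(\frac1N\sum_{i=1}^N\varphi(Z^i)-\pi(\varphi)\Big)^2\Big]\le\frac{2\operatorname{var}_\pi(\varphi)}N+\varepsilon .$$

The best earlier bounds known to us in this generality come from simulating centralised algorithms. They are at least $d^3/\varepsilon^2$ for the marginal likelihood, and $d^2$ per sample after a rounding phase of at least cubic cost. The main difficulty in Theorem 1 is to avoid that phase, since at constant accuracy our whole budget is essentially the size of one covariance matrix.

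Section 2 describes the instrumental model and its Markov kernel, and reviews related approaches. Section 3 gives the sequential algorithm and proves the upper bounds. Section 4 presents the examples that give the lower bounds, and Section 5 concludes. Three longer proofs are in the supplement.

## 2 The instrumental model and MCMC

We write $\nu(\varphi)$ for the expectation of $\varphi$ under $\nu$, and $m_\nu,\Sigma_\nu$ for the mean and covariance of $\nu$. For convex $V$, put $\mathcal Z(V)=\int e^{-V}$ and $\pi_V=e^{-V}/\mathcal Z(V)$. Throughout, $\zeta$ is a standard Gaussian vector. By enlarging $R$ and appending Gaussian coordinates, we may assume that $\ell$ exceeds a large constant and that $d\ge4$.

A quantity is *negligible* if it can be made smaller than $e^{-C\ell}$, for any prescribed $C$, by adjusting constants. Our protocols make $e^{O(\ell)}$ calls to subroutines that have negligible error in total variation. By coupling, we may analyse them as though each call were exact. A protocol that exceeds its budget is stopped.

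Call $B$ a *Poincaré matrix* for $\nu$ if $\operatorname{var}_\nu(\varphi)\le\nu(\nabla\varphi^{\mathsf T}B\nabla\varphi)$ for all smooth $\varphi$. We use the following theorem of Klartag (2023).

**(K)** *If $\nu$ is log-concave in dimension at most $d$, then $C\log(d)\,\Sigma_\nu$ is a Poincaré matrix for $\nu$. The entropy of $\nu$ is at least $\frac12\log\det\{\Sigma_\nu/(C\log d)\}$.*

In particular, for symmetric $E$,
$$\operatorname{var}_\nu\{(z-m_\nu)^{\mathsf T}E(z-m_\nu)\}\le C\ell\operatorname{tr}\{(E\Sigma_\nu)^2\}.\tag{2}$$

We also use these classical facts.

- Marginals of log-concave functions are log-concave (Prékopa).
- If $\nabla^2V\succeq B^{-1}$, then $B$ is a Poincaré matrix for $\pi_V$ (Brascamp–Lieb).
- A seminorm of a log-concave vector has exponential tails on the scale of its mean (Borell).
- For convex $V$, $\pi_V(V)\le\min V+d$ and $\pi_V(e^{(V-\min V)/2})\le2^d$.
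- A centred log-concave variable of unit variance has density at most $1$, mass at least $1/e$ on each side of zero, and mass at most $e^{1-t}$ outside $[-t,t]$ (Lovász and Vempala, 2007).

### 2.1 The instrumental model

Let $\xi=\sqrt\tau\,\zeta$, where $\tau$ is an independent standard exponential variable. We first choose coordinates in which this distribution fits inside the posterior and cannot be enlarged much on average.

**Proposition 1.** *After a modification that changes $\log\mathcal Z$, and $\pi$ in total variation, by $O(e^{-2\ell})$, the nodes can agree at cost $\tilde O(d^2)$ on affine coordinates and an additive constant for $U$ with the following properties. Each $U_j$ is convex and $e^{O(\ell)}$-Lipschitz, $0\le\min U\le1$, $U(z)\ge e^{-O(\ell)}|z|-2$, and*
$$\mathbb E\,U(\xi)\le4d.\tag{3}$$
*Moreover, for a known $S$ with $d\le S=\tilde O(d)$, every log-concave $\nu$ with $\nu(U)\le5d$ satisfies*
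$$\operatorname{tr}\Sigma_\nu^{1/2}\le S,\qquad|m_\nu|\le S.\tag{4}$$

The proof is in Section S1, and we work in these coordinates from now on. Property (4) is much weaker than isotropy, as some standard deviations may still be of order $d$.

For $0<\lambda\le1/2$, define
$$U_\lambda(z)=\mathbb E\,U(z+\lambda\xi),\qquad\pi_\lambda\propto e^{-U_\lambda}.$$
Thus each $f_j$ is replaced by its geometric mean under the kernel, where Rendell et al. use the arithmetic mean. Each machine can still smooth its own term, but $\pi_\lambda$ no longer depends on how the data were split.

The function $U_\lambda(z)$ is jointly convex in $(z,\lambda)$ and non-decreasing in $\lambda$. It has a bounded continuous Hessian in $z$, because the density of $\xi$ has an integrable gradient. Since $\xi$ is a Brownian motion observed at an exponential time,
$$\tfrac12\lambda^2\Delta U_\lambda=U_\lambda-U\ge0.\tag{5}$$
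Convexity and (3) give $U_\lambda((1-\lambda)z)\le(1-\lambda)U(z)+4d\lambda$. Hence
$$U_\lambda((1-\lambda)z)\le U(z)+4d\lambda,\qquad e^{-6d\lambda}\mathcal Z\le\mathcal Z(U_\lambda)\le\mathcal Z.\tag{6}$$
Also $\pi_\lambda(U)\le\min U_\lambda+d\le5d$, so (4) applies to every $\pi_\lambda$, and to $\pi$.

Once $\lambda\le1/d$, the bias can be removed exactly. Draw $Y\sim\pi_\lambda$, set $Z=Y/(1-\lambda)$, and accept with probability
$$\exp\{U_\lambda(Y)-U(Z)-4d\lambda\},\tag{7}$$
which is at most one by (6). An accepted point has law $\pi$, and the acceptance rate is
$$(1-\lambda)^de^{-4d\lambda}\,\mathcal Z/\mathcal Z(U_\lambda)\ge e^{-6}.\tag{8}$$

### 2.2 A distributed velocity jump kernel

Let $V$ be $U_\lambda$ plus a publicly known convex quadratic, and let $B$ be a public Poincaré matrix for $\pi_V$. Algorithm 1 imitates Hamiltonian dynamics with a piecewise linear path that every node knows. The momentum $p$ is never transmitted. Each machine integrates its own gradient along the path, and the public velocity $v$ is reconciled with $p$ in one random direction at a time. Write $\operatorname{clip}$ for projection onto $[-1,1]$.

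> **Algorithm 1: one move from $z$, with event rate $\Lambda$**
>
> Draw $p,w\sim\mathcal N(0,I)$ independently and set $v=p+w$. For a standard exponential time, follow
> $$\dot z=B^{1/2}v,\qquad\dot p=-B^{1/2}\nabla V(z),\qquad\dot v=0.$$
> At each event of a Poisson process of rate $\Lambda$:
>
> 1. Draw $\sigma$ with independent uniform signs as its coordinates in an eigenbasis of $B$. Form the unit vector $u=B^{1/2}\sigma/\sqrt{\operatorname{tr}B}$.
> 2. Collect and broadcast the machines' summed contributions to $\langle u,p\rangle$ and to $a=2\sqrt{\operatorname{tr}B}\,\langle\sigma,\nabla V(z)\rangle/\Lambda$, using $O(\ell)$ bits.
> 3. Draw $\omega$ from the density $\mathcal N(\omega;0,1)\{1-\operatorname{clip}(a\omega)\}$. Replace the component $\langle u,v\rangle$ by $\langle u,p\rangle+\omega$.
>
> Return the final $z$. All draws use the shared randomness.

**Proposition 2.** *Let $r=C\ell$, suppose that $\pi_V(|\nabla V|^r)\le G^r$ with $G,\operatorname{tr}B\le e^{O(\ell)}$, and take $\Lambda=6rG\sqrt{\operatorname{tr}B}$. There is a $\pi_V$-invariant Markov kernel $M$ with squared norm at most $0.9$ on the mean-zero functions in $L^2(\pi_V)$. From any initial law with $\chi^2$-divergence $e^{O(\ell)}$ from $\pi_V$, Algorithm 1 simulates $M$ with negligible error at cost*
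$$\tilde O\big(1+G\sqrt{\operatorname{tr}B}\big).$$
*If $V$ is random and the initial law is $\pi_V$, the moment bound need only hold on average over $V$.*

The proof is in Section S2.

### 2.3 Choosing the regularisation parameter

Larger $\lambda$ makes each move cheaper, while smaller $\lambda$ allows longer annealing steps. To quantify this, put $q_A(z)=\frac12z^{\mathsf T}A^{-1}z$ for $A\succ0$, and consider
$$V=U_\lambda+q_A/s,\qquad D(V)=\log\{\mathcal Z/\mathcal Z(V)\},\qquad0<s\le\infty.$$

**Lemma 1.** *Let $\lambda\le1/4$.*

*(a) For $r\ge1$, $\ \pi_V(|\nabla V|^{2r})^{1/r}\le Cr\{(D(V)+r)/\lambda^2+\operatorname{tr}(A^{-1})/s\}$.*

*(b) Obtain $V^\pm$ from $V$ either by replacing $\lambda$ with $(1\mp\eta)\lambda$, or by replacing $s$ with $(1\pm\eta)s$. If $0<\eta\le c\ell^{-1}\{1+D(V^-)\}^{-1/2}$, then $\chi^2(\pi_V\|\pi_{V^+})\le1$. When $s$ is varied, $D(V^-)$ may be replaced by $D(V^-)-D(U_\lambda)$.*

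*(c) If $\lambda\ge1/(4d)$, then $\operatorname{var}_{\pi_\lambda}(\partial_\lambda U_\lambda)\le C\ell^2d/\lambda$.*

*Proof.* (a) We have $V-U\ge0$ and $\pi_V(e^{V-U})=e^{D(V)}$, so $\|V-U\|_{L^r(\pi_V)}\le C(D(V)+r)$. By (5), $\Delta V\le2(V-U)/\lambda^2+\operatorname{tr}(A^{-1})/s$. Integration by parts and convexity give
$$\pi_V(|\nabla V|^{2r})=\pi_V\{\operatorname{div}(|\nabla V|^{2r-2}\nabla V)\}\le(2r-1)\,\pi_V(|\nabla V|^{2r-2}\Delta V).$$
Hölder's inequality completes the proof.

(b) Let $h_t(z)=\mathbb EU(z+\sqrt t\zeta)-U(z)$, which lies in $[0,e^{O(\ell)}\sqrt t]$. Differentiate $U_\lambda-U=\int_0^\infty h_t\lambda^{-2}e^{-t/\lambda^2}dt$ twice, and split the result at $\tau=C\ell$. This gives
$$\lambda^2\partial_\lambda^2U_\lambda=\mathbb E[(4\tau^2-14\tau+6)h_{\lambda^2\tau}]\le C\ell^2(U_\lambda-U)+1.\tag{9}$$
So when $\lambda$ is varied, $V^++V^--2V\le C\eta^2\ell^2(V^--U+1)$. When $s$ is varied, direct calculation gives the same bound with $U_\lambda$ in place of $U$.

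The function $V$ is jointly convex in $(z,\lambda,s)$, so Prékopa's theorem gives $\mathcal Z(V^+)\mathcal Z(V^-)\le\mathcal Z(V)^2$. Since $C\eta^2\ell^2\le1$, Jensen's inequality now yields
$$1+\chi^2(\pi_V\|\pi_{V^+})=\frac{\mathcal Z(V^+)\mathcal Z(V^-)}{\mathcal Z(V)^2}\,\pi_{V^-}\big(e^{V^++V^--2V}\big)\le e^{C\eta^2\ell^2(D(V^-)+1)}.$$
The variant for $s$ follows in the same way.

(c) By Prékopa's theorem $\log\mathcal Z(U_\lambda)$ is concave in $\lambda$, which says that $\operatorname{var}_{\pi_\lambda}(\partial_\lambda U_\lambda)\le\pi_\lambda(\partial^2_\lambda U_\lambda)$. Apply (9) and $\pi_\lambda(U_\lambda-U)\le D(U_\lambda)\le6d\lambda$. ∎

For $\pi_\lambda$ with $\lambda\ge1/(4d)$, we may therefore take $G=\tilde O(\sqrt{d/\lambda})$, and halving $\lambda$ takes $\tilde O(\sqrt{d\lambda})$ steps. The product is $\tilde O(d)$ at every scale.

### 2.4 Related approaches

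The Gibbs sampler of Rendell et al. (2021), proposed independently by Vono et al. (2019), is analysed by Vono et al. (2022). Their mixing bounds depend polynomially on condition numbers. Liang et al. (2026) reduce the number of rounds in federated Hamiltonian Monte Carlo for regular targets. Bierkens and Duncan (2022) use piecewise deterministic processes for exact federated sampling, and fusion methods combine subposterior samples through diffusions (Dai et al., 2023; Pagani et al., 2026). These works do not give bounds of our form under Assumption 1.

An evaluation of $U$ at a public point costs $\tilde O(1)$ bits, so algorithms that use only evaluations yield protocols. Kook and Vempala (2024) integrate a log-concave function with $\tilde O(d^{7/2}+d^3/\varepsilon^2)$ evaluations. After rounding, they draw each sample from a warm start with $\tilde O(d^2)$ evaluations. The rounding result of Liu et al. (2026), combined with Cousins and Vempala (2018), brings the volume of a general convex body to $\tilde O(d^3/\varepsilon^2)$.

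Several of our ingredients have precedents.

- Averaging a potential over random perturbations is used for sampling by Chatterji et al. (2020).
- Monmarché et al. (2023) construct exact velocity jump processes that approximate Hamiltonian dynamics. Our spectral gap proof adapts the test function of Dolbeault et al. (2015), and uses Bochner's inequality as do Cao et al. (2023).
- Annealing in $s$ is the Gaussian cooling of Cousins and Vempala (2018). Improving a preconditioner from few samples follows Jia et al. (2021).
- Covariance stability through (2) appears in Laddha et al. (2020). Updating $k$ directions every $\sqrt k$ steps is familiar from interior point methods (Cohen et al., 2019).
- Proposition 1 computes an analogue of the $\ell$-position of Figiel and Tomczak-Jaegermann (1979). Its proof uses a Gaussian comparison argument of Bizeul and Klartag (2025), reproduced as Lemma 4.

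## 3 Sequential approach

Call $A$ an *envelope* for $\pi_\lambda$ if $A\succeq dI$, $\operatorname{tr}A\le e^{O(\ell)}$ and $\pi_\lambda(q_A)\le1$. By (4), envelopes of trace $\tilde O(d^2)$ exist; a multiple of $S\Sigma^{1/2}+mm^{\mathsf T}+dI$ is one. We first show that such an envelope is sufficient, and then how to find it.

### 3.1 Annealing with a given envelope

**Proposition 3.** *Let $\lambda_0\in[1/(4d),1/4]$, and let $A$ be a public envelope for $\pi_{\lambda_0}$. A fresh draw from $\pi_{\lambda_0}$, independent of the past, costs $\tilde O(\sqrt{d\operatorname{tr}A/\lambda_0})$. If $\lambda_0\le1/d$, then $\mathcal Z(U_{\lambda_0})$ can be estimated to relative error $\varepsilon$, with probability $0.9$, at cost $\tilde O(d\sqrt{\operatorname{tr}A}/\varepsilon^2)$.*

*Proof.* Let $V=U_\lambda+q_A/s$ with $\lambda_0\le\lambda\le1/2$. By (6), $V((1-\lambda)z)\le U_{\lambda_0}(z)+4d\lambda+q_A(z)/s$. Jensen's inequality then gives
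$$D(V)\le12d\lambda+1/s,\qquad D(U_{\lambda_0}+q_A/s)-D(U_{\lambda_0})\le1/s.\tag{10}$$
If $s\ge e^{-O(\ell)}$, we also have $D(V)=O(d\ell)$. Indeed $\mathcal Z\le e^{O(d\ell)}$, and $V\le4d+1$ on a ball of radius $e^{-O(\ell)}$.

Start from $\lambda=1/4$ and $s=s_0=e^{-O(\ell)}$. Since $U_\lambda$ is Lipschitz, $s_0$ can be chosen so that, up to negligible errors, $\pi_V=\mathcal N(0,s_0A)$ and $\mathcal Z(V)=e^{-U_{1/4}(0)}\det(2\pi s_0A)^{1/2}$.

Now pass through the three phases in the table. Together they consist of $O(\ell)$ stages, in each of which one parameter changes by a factor of at most two. By Lemma 1(b) and the bounds above, a stage takes $\tilde O(\sqrt k)$ steps, each with $\chi^2(\pi_V\|\pi_{V^+})\le1$. The last two columns follow, up to logarithms, from Lemma 1(a) and Proposition 2 with $B=sA$.

| Phase | $k$ | $G^2$ | Cost of one move |
|---|---|---|---|
| $\lambda=1/4$; raise $s$ to $4/d$ | $d$ | $1/s$ | $\sqrt{\operatorname{tr}A}$ |
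| Lower $\lambda$ to $\lambda_0$, keeping $s\asymp1/(d\lambda)$ | $d\lambda$ | $d^2/k$ | $d\sqrt{\operatorname{tr}A}/k$ |
| $\lambda=\lambda_0$; raise $s$ from $1/(d\lambda_0)$ to $4$ | $1/s$ | $d/\lambda_0$ | $\sqrt{d\operatorname{tr}A/(\lambda_0k)}$ |

A last step goes to $s=\infty$. Its density ratio is at most $e^{1/4}$ by (10), and $C\ell A$ is a Poincaré matrix for $\pi_{\lambda_0}$ by (K). Making $O(\ell)$ moves after each step proves the first claim.

For the second claim, the weight $e^{V^+-V}$ has mean $\mathcal Z(V)/\mathcal Z(V^+)$ under $\pi_{V^+}$, and relative variance $\chi^2(\pi_V\|\pi_{V^+})\le1$. At step $i$, average $n_i=\lceil\ell^C\sqrt k/\varepsilon^2\rceil$ weights, so that $\sum_i1/n_i\le c\varepsilon^2$. If the weights are independent, Chebyshev's inequality shows that the product of these averages has the required accuracy. Each stage uses $\tilde O(k/\varepsilon^2)$ moves, and $k\le1$ in the third phase. This gives the stated cost.

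It remains to justify independence. Record each log-weight with negligible rounding error, truncated below at $-e^{O(\ell)}$, so that it takes $e^{O(\ell)}$ values. Suppose that the state has law $\pi_V$ given the earlier records. Except with negligible probability, the next record takes a value of conditional probability at least $e^{-O(\ell)}$. Given that value, the state has density at most $e^{O(\ell)}$ relative to $\pi_V$. It therefore has $\chi^2$-divergence $e^{O(\ell)}$ from both $\pi_V$ and $\pi_{V^+}$, and $O(\ell)$ further moves restore the target law. By induction, the records are independent up to negligible error. ∎

### 3.2 Adapting the envelope

Write $\Sigma_\lambda,m_\lambda$ for the covariance and mean of $\pi_\lambda$, and put $\delta=1/\ell$. The quantity
$$\Phi_\lambda(A)=\log\det(I+A^{-1}\Sigma_\lambda)$$
roughly counts the directions in which $A$ is too small.

**Lemma 2.** *For $\lambda\in[1/(4d),1/4]$,*
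$$\big|\partial_\lambda\sqrt{\Phi_\lambda(A)}\big|+\big|\Sigma_\lambda^{-1/2}\partial_\lambda m_\lambda\big|\le C\ell^{3/2}\sqrt{d/\lambda}.$$

*Proof.* The derivative $\partial_\lambda\Phi_\lambda$ is minus the covariance of $\partial_\lambda U_\lambda$ and $(z-m_\lambda)^{\mathsf T}(A+\Sigma_\lambda)^{-1}(z-m_\lambda)$. By (2) and the inequality $\{x/(1+x)\}^2\le\log(1+x)$, this quadratic form has variance at most $C\ell\,\Phi_\lambda(A)$. Apply Cauchy–Schwarz and Lemma 1(c). The mean is treated in the same way, using linear functions. ∎

The next lemma, proved in Section S3, divides $\Phi$ by four while multiplying the trace by about four.

**Lemma 3.** *Let $\lambda\in[1/(4d),1/4]$ and $1\le k\le\ell^7S$. Suppose that $A\succeq I$, $\operatorname{tr}A\le e^{O(\ell)}$ and $\Phi_\lambda(A)\le k$. Using $\tilde O(1)$ fresh draws from $\pi_\lambda$, and further cost*
$$\tilde O\Big(k\sqrt{d/\lambda}\,\sqrt{\operatorname{tr}A+d^2/k}\Big),$$
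*one can find $A'\succeq A$ such that, except with negligible probability,*
$$\Phi_\lambda(A')\le\frac k{4(1+\delta)^2},\qquad\operatorname{tr}A'\le4(1+10\delta)\operatorname{tr}A+\tilde O(d^2/k).$$

Let $n_0=2^L$ be the least power of two exceeding $\ell^3\sqrt S$, and put $\lambda_n=n^2/(4n_0^2)$. With $n_*=\lceil n_0/\sqrt d\rceil$, we have $\lambda_{n_*}\in[1/(4d),1/d]$. By Lemma 2, $\sqrt{\Phi_\lambda(A)}$ changes by at most $\delta$ between consecutive values $\lambda_n$ with $n\ge n_*$. A matrix with $\Phi\approx4^l$ therefore stays useful for $2^l$ steps.

> **Algorithm 2: tracking on dyadic time scales**
>
> Set $A_L=I$. For $n=n_0,n_0-1,\dots,n_*$:
>
> 1. For $l=L-1,\dots,0$: if $2^l$ divides $n$, let $A_l$ be the output of Lemma 3 applied to $A_{l+1}$, with $\lambda=\lambda_n$ and $k=4^{l+1}(1+\delta)^2$.
> 2. Make a fresh draw $y\sim\pi_{\lambda_n}$, and set $A^\circ=\ell^3(A_0+yy^{\mathsf T}+dI)$.
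>
> Fresh draws use Proposition 3. The envelope is $S^2I$ when $n=n_0$, and afterwards is the matrix $A^\circ$ from the preceding step.

**Proposition 4.** *Algorithm 2 costs $\tilde O(d^2)$. Except with negligible probability, its final matrix $A^\circ$ is an envelope for $\pi_{\lambda_{n_*}}$ of trace $\tilde O(d^2)$.*

*Proof.* We first show that $\Phi_{\lambda_n}(A_l)\le4^l$ whenever $A_l$ is computed. For $l=L$, this follows from $\log(1+x^2)\le x$ and (4). When $A_l$ is computed, $A_{l+1}$ is at most $2^l$ steps old. Hence $\Phi_{\lambda_n}(A_{l+1})\le(2^{l+1}+2^l\delta)^2\le k$, and Lemma 3 applies.

Lemma 3 also gives
$$4^l\operatorname{tr}A_l\le(1+10\delta)\,4^{l+1}\operatorname{tr}A_{l+1}+\tilde O(d^2).$$
Since $L=O(\ell)$ and $4^Ld=\tilde O(d^2)$, it follows that $\operatorname{tr}A_l=\tilde O(d^2/4^l)$.

Next we check the envelopes. The matrix $S^2I$ is one by (4). Consider $A_0$ and $y$ from step $n$, and let $\lambda$ lie between $\lambda_n$ and the next value used. Then $\operatorname{tr}(A_0^{-1}\Sigma_\lambda)\le e^{\Phi_\lambda(A_0)}\le C$. In the norm defined by $A_0^{-1}$, Lemma 2 shows that $m_\lambda-m_{\lambda_n}$ is $O(1)$, and Borell's lemma shows that $y-m_{\lambda_n}$ is $O(\ell)$. Since
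$$z^{\mathsf T}(A_0+yy^{\mathsf T})^{-1}z\le2(z-y)^{\mathsf T}A_0^{-1}(z-y)+2,$$
the matrix $A^\circ$ is an envelope for $\pi_\lambda$. Its trace is $\tilde O(d^2)$, because $|y|=O(\ell S)$ by (4) and Borell's lemma.

Finally we count the cost, using $\sqrt{d/\lambda_n}=\tilde O(d/n)$. A fresh draw costs $\tilde O(d^2)$ at $n=n_0$, and $\tilde O(d^2/n)$ thereafter. Each step uses $\tilde O(1)$ such draws. Computing $A_l$ at step $n$ costs a further $\tilde O(d^22^l/n)$. For each $l$, the sum over multiples $n$ of $2^l$ is a harmonic sum, so the total is $\tilde O(d^2)$. ∎

*Proof of the upper bound in Theorem 1.* Propositions 1, 4 and 3 estimate $\mathcal Z(U_{\lambda_{n_*}})$ to relative error $\varepsilon/4$ at cost $\tilde O(d^2/\varepsilon^2)$. By (8), $O(\varepsilon^{-2})$ fresh trials of (7) estimate $\mathcal Z/\mathcal Z(U_{\lambda_{n_*}})$ to the same accuracy with probability $0.9$. Each trial costs $\tilde O(d^2)$. ∎

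Repeating (7) until acceptance also gives a fresh draw from $\pi$ at cost $\tilde O(d^2)$.

### 3.3 Posterior expectations

When many samples are wanted, the earlier ones can be used to make the later ones cheaper.

*Proof of Theorem 2.* Let $\Sigma=\Sigma_\pi$, and let $A$ be the envelope from Proposition 4. By (8), $\operatorname{tr}(A^{-1}\Sigma)\le C$. For $n=1,2,4,\dots$ up to $\min(N,S)$, we construct $\hat\Sigma\succeq0$ such that
$$c(\Sigma+E)\preceq\hat\Sigma+E\preceq C(\Sigma+E)\quad\text{for }E=(S/n)^2I\text{ and for }E=A/n.\tag{11}$$
For $n=1$, take $\hat\Sigma=0$.

*A cheaper chain.* Given (11), put $T=\ell^{-3}\{I+(n/S)^2\hat\Sigma\}^{1/2}$. Then $T^2\preceq(I+\ell^{-4}\Sigma)/16$. The value $\mathbb EU(x+T\xi)$ increases with $T^2$ in the semidefinite order. So convexity, (3) and Lemma 4 of the supplement show that it is at most $2d$ at $x=\frac14m_\pi+\frac12\arg\min U$. The centre-of-gravity method (Section S1.1) finds, at cost $\tilde O(d^2)$, a point $x$ where it is at most $4d$.

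Thus (3) holds in the coordinates $T^{-1}(z-x)$. Let $\pi'$ be the instrumental model in these coordinates, with $\lambda=1/d$. Lemma 1(a) allows $G=\tilde O(d)$ for $\pi'$.

By (8), a dilate of $\pi$ with ratio $1-1/d$ has density at most $e^6$ relative to $\pi'$. The bound on one-dimensional log-concave densities then gives $\Sigma_{\pi'}\preceq C\Sigma$. Hence $C\ell(\hat\Sigma+A/n)$ is a Poincaré matrix for $\pi'$. By (4), its trace in the new coordinates is at most
$$\ell^C\operatorname{tr}\big[\{I+(n/S)^2\Sigma\}^{-1}(\Sigma+A/n)\big]\le\ell^C(S^2+\operatorname{tr}A)/n.$$
So one move costs $\tilde O(d^2/\sqrt n)$.

Let $K$ consist of $O(\ell^2)$ moves, so that $\|K-\Pi\|\le\theta=e^{-C\ell^2}$ on $L^2(\pi')$, where $\Pi$ is the projection onto constants. After each application of $K$, perform the test (7), whose acceptance function we call $\alpha$. Start from the dilate of a fresh draw from $\pi$. The accepted points then form a stationary Markov chain with marginal law $\pi$.

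The transition operator of this chain is unitarily equivalent to $\sqrt\alpha\,\{I-K(1-\alpha)\}^{-1}K\sqrt\alpha$ on $L^2(\pi')$. Replacing $K$ by $\Pi$ gives independent sampling, and $\|\Pi(1-\alpha)\|^2\le1-e^{-6}$. The operator therefore has norm $O(\theta)$ on mean-zero functions. Each accepted point costs $\tilde O(d^2/\sqrt n)$.

*Doubling $n$.* Take $n\ell^C$ accepted points, and average $\frac12(Z^{2i}-Z^{2i-1})(Z^{2i}-Z^{2i-1})^{\mathsf T}$ to form a new $\hat\Sigma$. For both matrices $E$ belonging to $2n$, we have $\operatorname{tr}\{\Sigma(\Sigma+E)^{-1}\}\le Cn$. After whitening by $\Sigma+E$, Borell's lemma lets us truncate the centred points at norm $C\ell\sqrt n$ with negligible error.

For independent points, the matrix Bernstein inequality (Tropp, 2012) gives $\mathbb E\operatorname{tr}(\hat\Sigma-\mathbb E\hat\Sigma)^{2r}\le d\,10^{-2r}$ in the whitened coordinates, with $r=\lceil C\ell\rceil$. This trace is a sum of $e^{O(\ell^2)}$ products of functions of single points. Each product involves at most $4r$ points and is bounded by $e^{O(\ell^2)}$. With the same centring, its expectation under our chain therefore differs by at most $\theta e^{O(\ell^2)}$. Markov's inequality gives (11) for $2n$, with constants $1/2$ and $2$.

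Each doubling costs $\tilde O(d^2\sqrt n)$. Once $n\asymp\min(N,S)$, start afresh and output $N$ accepted points, at cost $\tilde O(Nd^2/\sqrt n)$. The variance bound follows from the bound on the transition operator. ∎

## 4 Examples

### 4.1 Gaussian toy example

Constant accuracy already requires $\Omega(d^2)$ bits for two Gaussian terms. Let $d=2n$. Give the machines $n\times n$ standard Gaussian matrices $G_1,G_2$ whose corresponding entries have correlation $\rho\in[0,1]$, and set
$$U_1(x,y)=\tfrac12|x|^2+\tfrac12\big|y-G_1x/\sqrt n\big|^2,\qquad U_2(x,y)=\tfrac12\big|y+G_2x/\sqrt n\big|^2.$$
With high probability, the condition number and $R$ are $O(1)$. Integrating,
$$\log\mathcal Z=\text{const}-\tfrac12\log\det\{I+(1+\rho)W^{\mathsf T}W/n\},$$
where $W$ is a standard Gaussian matrix. The log-determinant is $\sqrt2$-Lipschitz in $W$, so its variance is at most $2$. Its mean has derivative at least $cn$ in $\rho$. An estimate of $\mathcal Z$ with $\varepsilon=1/2$ therefore distinguishes $\rho=0$ from $\rho=C/n$.

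Hadar et al. (2019, inequality (10)) show that the two laws of a $k$-bit transcript have Kullback–Leibler divergence at most $\rho^2k$. Hence $k=\Omega(d^2)$.

### 4.2 Intersections of polytopes

We now prove the lower bound in Theorem 1. Suppose that $b$ players hold subsets of $\{1,\dots,n\}$. Woodruff and Zhang (2014) show that estimating the size $F$ of their union to relative error $\epsilon$, with large constant probability, requires $\Omega(b\min\{n,\epsilon^{-2}\})$ bits in total. Shared randomness can save at most $O(b\log(bn))$ bits (Newman, 1991).

Let $m=\lceil C\log(d/\varepsilon)\rceil$. For $J\subseteq\{-1,1\}^m$, put
$$K(J)=\{x\in[-1,1]^m:\langle\sigma,x\rangle\le m/2\text{ for all }\sigma\in J\},\qquad v(J)=2^{-m}\operatorname{vol}K(J).$$
This polytope contains $[-\frac12,\frac12]^m$, and $v(J)\ge1/2$. Also $K(J)\cap K(J')=K(J\cup J')$.

Suppose that each $\sigma$ is omitted from $J$ independently with probability $p\in[e^{-1},e^{-1/4}]$. For $x$ uniform in the cube, let $t(x)$ count the sign vectors with $\langle\sigma,x\rangle>m/2$. Then $\mathbb Ev(J)=\psi(p):=\mathbb E\,p^{t(x)}$.

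The two largest values of $\langle\sigma,x\rangle$ are $\|x\|_1$ and $\|x\|_1-2\min_i|x_i|$. The event $\min_i|x_i|\ge1/(2m)$ has probability at least $1/2$. Given this event, $\|x\|_1$ has mean $m/2+1/4$, and density at least $c/\sqrt m$ within distance one of its mean. Consequently
$$\psi'(p)\ge\mathbb P\{t(x)=1\}\ge cm^{-3/2}.$$
Two points belong to $K(J)$ independently unless they violate a common constraint. By Hoeffding's inequality, each constraint is violated with probability at most $e^{-m/8}$. Hence
$$\operatorname{var}v(J)\le e^{-m/8}\,\mathbb E[t(x)p^{t(x)}]\le Ce^{-m/8}.$$

Given the players' sets, first find $\hat F\in[F,4F]$ by a standard hashing sketch, using $O(b\log n)$ bits. Attach to each element an independent public random subset of $\{-1,1\}^m$, which omits each $\sigma$ independently with probability $e^{-1/\hat F}$. Let $J_j$ be the union of these subsets over the elements held by player $j$. Then $J=\bigcup_jJ_j$ is distributed as above, with $p=e^{-F/\hat F}$.

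Let $f_j$ be the indicator of the product of $\lfloor d/m\rfloor$ copies of $K(J_j)$, padded with a cube to dimension $d$. Assumption 1 holds with $R=d$. Repeat the volume protocol a constant number of times and take the median. This determines $\log v(J)$ to within $O(\varepsilon m/d)$. By the two displayed bounds, it determines $p$, and hence $F$, to relative error $\epsilon=C\varepsilon m^{5/2}/d$.

If $\epsilon$ exceeds a small constant, the claimed bound is vacuous. Otherwise it follows on taking $n=\lceil\epsilon^{-2}\rceil$. ∎

## 5 Conclusion

We have determined, up to logarithms, the communication needed for the marginal likelihood of a distributed log-concave model. At constant accuracy it equals that of a well-conditioned Gaussian model, even in the presence of hard constraints and severe anisotropy. The saving relies on using all smoothing levels together. Most of the annealing takes place where moves are cheap, and the bias is removed exactly at the end.

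These results count bits only. The protocols use many rounds of short messages, and the machines must evaluate smoothed gradients accurately, so we make no claim about latency or running time. We have also not shown that Theorem 2 is optimal. It remains open whether the long-run cost of $d^{3/2}$ bits per sample can be reduced to the $\tilde O(d)$ bits needed to write a sample down.

## Supplementary material

### S1 Choosing the initial coordinates

This section proves Proposition 1.

#### S1.1 Reduction to Lipschitz potentials

Put $\eta=e^{-2\ell}$, $H=R+2d+4\ell$ and $t=\eta/(d+bR)$. Replace $U_j$ by the convex Lipschitz function
$$\bar U_j(z)=\min_y\{U_j(y)+(HR/t)|z-y|\}\le U_j(z),$$
and let $\bar U=\sum_j\bar U_j$. If $\bar U(z)\le H$, the minimisers $y_j$ satisfy $|z-y_j|\le t/R$. Let $z_0$ be the centre of the ball in Assumption 1. Then
$$(1-t)z+tz_0=(1-t)y_j+t\Big\{z_0+\frac{1-t}t(z-y_j)\Big\},$$
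and the point in braces lies in that ball. Hence $U((1-t)z+tz_0)\le\bar U(z)+tbR$.

It follows that $\{\bar U\le H\}$ lies in a centred ball of radius $e^{O(\ell)}$, and that the integral of $e^{-\bar U}$ over this set is at most $e^{2\eta}\mathcal Z$. Its complement has $\pi_{\bar U}$-probability at most $2^de^{-(H-R)/2}\le\eta$. So $\mathcal Z\le\mathcal Z(\bar U)\le(1+O(\eta))\mathcal Z$, which also bounds the total variation distance. We now drop the bars.

The centre-of-gravity method finds $\min U$ to within one using $O(d\ell)$ rounded subgradients. This costs $\tilde O(d^2)$, as in Tsitsiklis and Luo (1987). After subtracting a constant, $0\le\min U\le1$. Convexity and the bounded level set give $U(z)\ge e^{-O(\ell)}|z|-2$.

#### S1.2 A Gaussian comparison

Write $g(x,T)=\mathbb EU(x+T\xi)$, which is jointly convex.

**Lemma 4.** *If $\nu$ is log-concave and $\nu(U)\le5d$, then $g(m_\nu,\ell^{-2}\Sigma_\nu^{1/2})\le\nu(U)+1$.*

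*Proof.* The growth bound on $U$ and Borell's lemma give $\|\Sigma_\nu\|\le e^{O(\ell)}$. Working in the affine hull of the support, we may therefore assume that $\nu$ is isotropic and that $U$ is $e^{O(\ell)}$-Lipschitz.

We use stochastic localisation (Eldan, 2013). Let $X\sim\nu$, and let $\nu_t$ be its conditional law after observing a Brownian motion with drift $X$ up to time $t$. This law is log-concave. For a Brownian motion $W$, its mean and covariance satisfy
$$dm_t=\Sigma_t\,dW_t,\qquad d\Sigma_t=\sum_iH_{i,t}\,dW_{i,t}-\Sigma_t^2\,dt,$$
where $H_{i,t}=\nu_t\{(z-m_t)_i(z-m_t)(z-m_t)^{\mathsf T}\}$.

Let $\vartheta$ be the first time at which an eigenvalue of $\Sigma_t$ leaves $(1/2,2)$. Before $\vartheta$, (2) and Cauchy–Schwarz give $\sum_iH_{i,t}^2\preceq C\ell I$. Take $t_0=c/\ell^2$. The matrix martingale tail bound, obtained by applying Itô's formula to the trace exponential, gives $\mathbb P(\vartheta<t_0)\le2d\exp\{-1/(C\ell t_0)\}$. This is negligible.

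Let $P_t$ denote convolution with $\mathcal N(0,tI)$. Up to time $\vartheta\wedge t_0$, the process $P_{(t_0-t)/4}U(m_t)$ is a submartingale, because $U$ is convex and $\Sigma_t^2\succeq I/4$. By Jensen's inequality,
$$P_{t_0/4}U(0)\le\mathbb EU(m_{\vartheta\wedge t_0})+e^{O(\ell)}\mathbb P(\vartheta<t_0)\le\nu(U)+\tfrac12.$$
Finally, $P_tU(0)$ increases with $t$, and the event $\ell^{-4}\tau>t_0/4$ contributes negligibly. ∎

#### S1.3 Fitting the kernel

Call $(x^*,T^*)$ *feasible* if $g(x^*,T^*)\le2d$. Feasible pairs form a convex set with non-empty interior. For some $R_1=e^{O(\ell)}$, they satisfy $|x^*|\le R_1$ and $\|T^*\|_1\le R_1$, where $\|\cdot\|_1$ is the nuclear norm.

We maintain a public matrix $\hat P$, initially $P_0=R_1^{-2}I$. We also maintain a public log-concave weight $\varrho$, initially the indicator of the centred ball of radius $R_1$.

> **Algorithm 3: repeat until termination**
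>
> 1. Let $x$ be the mean of $\varrho$, and $T=\hat P^{-1/2}$. Compute $g(x,T)$ to within one, and stop if the result is at most $4d-1$.
> 2. Machine $j$ forms $H_j=T\,\mathbb E[\nabla U_j(x+T\xi)\xi^{\mathsf T}]$. With $H=\sum_jH_j$, agree on $h\in[\operatorname{tr}H,\operatorname{tr}H+1]$ and on a vector $\gamma$ within $1/(2R_1)$ of $\mathbb E\nabla U(x+T\xi)$. Let $\varsigma$ be the standard deviation of $\langle\gamma,\cdot\rangle$ under $\varrho$.
> 3. *Cut.* If $h<2+\varsigma/100$, set $\varrho(y)=0$ wherever $\langle\gamma,x-y\rangle<-\varsigma/100$.
> 4. *Update.* Otherwise, if this is the $t$th update, put $a_t(y)=\langle\gamma,x-y\rangle/h$ and multiply $\varrho$ by $e^{a_t/1000}$. Machine $j$ stores $Q_{t,j}=T^{-1}H_jT^{-1}/h$, and $\hat P$ is increased as below.

Each $H_j$ is symmetric and positive semidefinite, by Gaussian integration by parts. Write $Q_t=\sum_jQ_{t,j}$ and, in this subsection, $P_t=P_0+\sum_{i\le t}Q_i$.

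*Maintaining $\hat P$.* For each $l$ such that $2^l$ divides $t$, consider the block of the last $2^l$ updates. The matrices $E_j=T(\sum_{i\in\text{block}}Q_{i,j})T$ have total trace at most $2^l$, because $\hat P$ only increases. Machine $j$ sends the best approximation of $E_j$ of rank $2^l$. The central node broadcasts the best approximation $\hat E$, of the same rank, to the sum of these. Then
$$\hat E\preceq\sum_jE_j\preceq\hat E+2I.$$
Add $T^{-1}\hat ET^{-1}$ to $\hat P$.

Each update lies in $O(\log 2t)$ completed blocks, and $\{1,\dots,t\}$ is a disjoint union of $O(\log 2t)$ blocks. So, as long as $t\le d\ell^3$,
$$P_t/K\preceq\hat P\preceq KP_t,\qquad K=O(\ell).\tag{12}$$
The first $t$ updates cost $\tilde O(td)$. All matrices have norm $e^{O(\ell)}$, as shown below. Sending the low-rank factors with $O(\ell)$-bit entries therefore perturbs (12) by a negligible multiple of $P_0$, which we absorb into $K$.

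*The centre.* Fix a feasible pair, and put $J=(T^{-1}T^*T^{*\mathsf T}T^{-1})^{1/2}$. Then $TJ\xi$ and $T^*\xi$ have the same law. If the algorithm has not stopped, then $g(x,T)-g(x^*,TJ)\ge2d-2$. The subgradient inequality at $(x,T)$ gives
$$\operatorname{tr}(HJ)+2\le h+\langle\gamma,x-x^*\rangle.\tag{13}$$
Consequently no cut removes a feasible $x^*$, every cut has $\varsigma>0$, and $a_t(x^*)\ge-1$.

By the one-dimensional facts in Section 2, a cut multiplies the mass of $\varrho$ by at most $2/3$, and an update multiplies it by at most $2$. The feasible centres contain a ball $\mathcal B$ of radius $e^{-O(\ell)}$. Integrating $\varrho$ over $(x^*+\mathcal B)/2$ after $t$ updates and $t'$ cuts gives
$$\exp\Big\{\frac1{2000}\Big(\sum_{i\le t}a_i(x^*)-t\Big)\Big\}\le e^{O(d\ell)}\,2^t(2/3)^{t'}.$$
Hence both $t'$ and $\sum_{i\le t}a_i(x^*)$ are at most $C(t+d\ell)$.

*The shape.* Let $\phi(P)=\operatorname{tr}(T^{*\mathsf T}PT^*)^{1/2}$, so that $\phi(P_0)\le1$. By continuity we may assume that $T^*$ is invertible. Concavity of $\phi$, operator monotonicity of the square root, (12) and (13) give
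$$\phi(P_t)-\phi(P_{t-1})\le\frac{\sqrt K}2\operatorname{tr}\big\{(T^{*\mathsf T}T^{-2}T^*)^{-1/2}T^{*\mathsf T}Q_tT^*\big\}=\frac{\sqrt K}2\frac{\operatorname{tr}(HJ)}h\le\frac{\sqrt K}2\{1+a_t(x^*)\}.$$
Thus $\phi(P_t)\le C\sqrt K(t+d\ell)$ for all feasible pairs simultaneously.

Taking $T^*=e^{-O(\ell)}I$ shows that $\|P_t\|\le e^{O(\ell)}$. On the other hand, each update has $\operatorname{tr}H\ge h/2$, so by (12) it multiplies $\det P_t$ by at least $1+1/(2K)$. The algorithm therefore stops after $O(d\ell^2)$ updates and cuts, at total cost $\tilde O(d^2)$. At termination, $g(x,T)\le4d$, and $\|T^{-1}T^*\|_1=\phi(\hat P)=O(d\ell^3)$ for every feasible pair.

In the coordinates $T^{-1}(z-x)$, (3) holds. Now let $\nu$ be log-concave with $\nu(U)\le5d$. Mix the pair from Lemma 4 with $(\arg\min U,0)$, using weights $1/6$ and $5/6$. The result is feasible, so $\operatorname{tr}\Sigma_\nu^{1/2}=O(d\ell^5)$. Applying this to the uniform law on the segment $[0,m_\nu]$ bounds $|m_\nu|$. This proves (4). ∎

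### S2 Analysis of the velocity jump kernel

This section proves Proposition 2. Put $F=B^{1/2}\nabla V$ and $w=v-p$. Between events,
$$\dot z=B^{1/2}(p+w),\qquad\dot p=-F(z),\qquad\dot w=F(z).$$
An event redraws $\langle u,w\rangle$. Note that $\Lambda\,\mathbb E_\sigma[a\langle u,w\rangle]=2\langle F,w\rangle$, and define
$$\beta(z,w)=\Lambda\,\mathbb E_\sigma\big[a\langle u,w\rangle-\operatorname{clip}(a\langle u,w\rangle)\big],$$
which is odd in $w$. The *ideal process* uses unrounded numbers, and in addition replaces $w$ by $-w$ at rate $\beta_+$. It does not explode, since flips preserve $|w|$ and $F$ is Lipschitz. Let $M$ be the kernel obtained by using this process in Algorithm 1.

*Invariance.* Let $\mu=\pi_V\otimes\mathcal N(0,I)\otimes\mathcal N(0,I)$. The flow preserves volume, and along it $\dot\mu=-2\langle F,w\rangle\mu$. Under $\mu$, jumps arrive at $(z,p,w)$ with intensity
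$$\big\{\Lambda\,\mathbb E_\sigma[1-\operatorname{clip}(a\langle u,w\rangle)]+\beta_-\big\}\mu=\{\Lambda-2\langle F,w\rangle+\beta_+\}\mu=\dot\mu+(\Lambda+\beta_+)\mu.$$
Integrating along the flow shows that $\mu$ solves the forward equation obtained by decomposing at the last jump. By induction on $n$, the time-$t$ law from $\mu$, restricted to paths with at most $n$ jumps, is bounded by $\mu$. Non-explosion then gives equality in the limit. So $\mu$ is invariant, and $\pi_VM=\pi_V$.

*Spectral gap.* Write $\nabla_B=B^{1/2}\nabla$ and $\mathcal L\phi=\operatorname{tr}\nabla_B^2\phi-\langle F,\nabla_B\phi\rangle$. All norms below are in $L^2(\mu)$. For $\phi\in C_c^\infty$, the Poincaré inequality gives $\|\nabla_B\phi\|\le\|\mathcal L\phi\|$. Bochner's identity and convexity give $\|\nabla^2_B\phi\|\le\|\mathcal L\phi\|$.

The function $f=\langle\nabla_B\phi,p\rangle$ is unaffected by jumps. Along a path,
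$$\dot f=\mathcal L\phi+f_1,\qquad f_1=p^{\mathsf T}\nabla_B^2\phi\,(p+w)-\operatorname{tr}\nabla_B^2\phi.$$
Both $f$ and $f_1$ have conditional mean zero given $z$, and $\|f_1\|=\sqrt3\,\|\nabla_B^2\phi\|$.

Start from a signed density $h(z)$ of mean zero, and let $k$ be the density relative to $\mu$ at the exponential time. Invariance gives $\|k\|\le\|h\|$. Write $k=k_0+k_1$, where $k_0$ is the conditional mean given $z$. Since $\langle h,f\rangle=0$ and the time is standard exponential, $\langle k,f\rangle=\langle k,\dot f\rangle$. Hence
$$\langle k_0,\mathcal L\phi\rangle=\langle k_1,f-f_1\rangle\le(1+\sqrt3)\|k_1\|\,\|\mathcal L\phi\|.$$
The operator $\mathcal L$ is essentially self-adjoint on $C_c^\infty$ and has a spectral gap, so the functions $\mathcal L\phi$ are dense among the mean-zero functions of $z$. Thus $\|k_0\|\le3\|k_1\|$, and $\|k_0\|^2\le0.9\|h\|^2$. The map $h\mapsto k_0$ is the adjoint of $M$.

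*Simulation.* In stationarity, the expected number of flips is $\mu(\beta_+)$. Khintchine's inequality and Gaussian moments give
$$\mu(\beta_+)\le\Lambda\,\mathbb E|a\langle u,w\rangle|^r\le\Lambda\big(2rG\sqrt{\operatorname{tr}B}/\Lambda\big)^r=\Lambda3^{-r}.$$
This is negligible, and the calculation may be averaged over a random $V$. By Cauchy–Schwarz, the probability of a flip remains negligible from any initial law with $\chi^2$-divergence $e^{O(\ell)}$.

Except with negligible probability, the duration is $O(\ell)$ and there are $\tilde O(1+\Lambda)$ events. Every transmitted contribution then has size $e^{O(\ell)}$. The law of the new component $\langle u,v\rangle$ is Lipschitz in total variation as a function of $(\langle u,p\rangle,a)$, with an absolute constant. So with $O(\ell)$-bit messages, each actual event can be coupled to the ideal one with negligible probability of disagreement. ∎

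### S3 Refining a preconditioner

This section proves Lemma 3. We first show that a noisy observation leaves some variance in the long directions.

**Lemma 5.** *Let $X$ be log-concave with covariance $\Sigma\succ0$, and let $Y=X+\zeta$. Let $P$ be the spectral projection of $\Sigma$ onto $[\delta,\infty)$, and let $r$ be its rank. Then $\mathbb E\operatorname{tr}\{P\operatorname{Cov}(X\mid Y)\}\ge c\,\delta r/\ell^4$.*

*Proof.* Let $W=X+\Sigma^{1/2}\zeta'$, with $\zeta'$ standard Gaussian. Since $\Sigma\preceq I$ on the kernel of $P$, we can generate $(I-P)Y$ by adding independent noise to $(I-P)W$. It therefore suffices to bound the variance of $PX$ given both $W$ and $PX+P\zeta$.

Put $J=\Sigma^{-1/2}\operatorname{Cov}(X\mid W)\Sigma^{-1/2}$. The Brascamp–Lieb inequality gives $0\preceq J\preceq I$. In isotropic coordinates, $J$ is the derivative of $\mathbb E[X\mid W]$, and $W$ is log-concave with covariance $2I$. The variance decomposition and (K) give
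$$I\preceq\mathbb EJ+C\ell\,\mathbb EJ^2,\qquad\text{so}\qquad\mathbb EJ\succeq\alpha I,\quad\alpha=c/\ell.$$
Hence, with probability at least $\alpha/4$, the matrix $PJP$ has at least $\alpha r/4$ eigenvalues above $\alpha/2$.

Condition on such a value of $W$, and let $X'$ have the resulting log-concave law of $PX$. Let $s_i$ be its covariance eigenvalues, and let $P'$ be the spectral projection onto those that are at least $\delta'=\alpha\delta/2$. Its rank satisfies $r'\ge\alpha r/4$.

The mutual information between $X'$ and $X'+P\zeta$ is at most $\frac12\sum_i\log(1+s_i)$. By (K), the conditional entropy of $P'X'$ given $X'+P\zeta$ is therefore at least
$$\frac12\sum_{s_i\ge\delta'}\log\frac{s_i}{C\ell}-\frac12\sum_i\log(1+s_i)\ge\frac{r'}2\log\frac{\delta'}{2C\ell}-\frac{r\delta'}2\ge\frac{r'}2\log\frac{c\delta'}\ell.$$
Gaussians maximise entropy for a given mean squared error, so that error is at least $cr'\delta'/\ell$. Averaging over $W$ proves the claim. ∎

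*Proof of Lemma 3.* We omit the subscript $\lambda$ from $\Sigma$ and $\Phi$. Let $r(A)$ be the number of eigenvalues of $A^{-1}\Sigma$ that are at least $\delta$. We enlarge $A$ until $r(A)\le k/\ell^3$, and then rescale it. Put $\rho=\ell^CS/k\ge1$ and $n=\lceil k\rceil$.

*One batch.* Set $B=(A^{-1}+\rho^{-2}I)^{-1}$. Make a fresh draw $X_0\sim\pi_\lambda$, and let $Y=X_0+B^{1/2}\zeta$. The conditional law of $X_0$ given $Y$ has potential $U_\lambda+q_B(\cdot-Y)$ and Poincaré matrix $B$.

Run a chain $X_0,\dots,X_{2n}$ for this law, with $14$ moves per step. Its transition operator has norm at most $1/2$ on mean-zero functions. Then replace $A$ by $A+\hat\Gamma$, where
$$\hat\Gamma=\frac1n\sum_{i=1}^n\Delta_i\Delta_i^{\mathsf T},\qquad\Delta_i=X_{2i}-X_{2i-1}.$$
The gradient of the potential at $X_0$ is $\nabla U_\lambda(X_0)-B^{-1/2}\zeta$, and $B^{-1}\preceq2I$. So Proposition 2 applies with $G=\tilde O(\sqrt{d/\lambda})$, and the batch costs $\tilde O(kG\sqrt{\operatorname{tr}A})$.

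*Size of the update.* Let $\Gamma_Y=\operatorname{Cov}(X_0\mid Y)$ and $\Gamma=\mathbb E\Gamma_Y$. The residual of the best linear prediction of $X_0$ from $Y$ is centred and log-concave, with covariance $\Gamma^*=(\Sigma^{-1}+B^{-1})^{-1}\succeq\Gamma$. We have
$$\operatorname{tr}(A^{-1}\Gamma^*)\le\operatorname{tr}\{\Sigma(A+\Sigma)^{-1}\}\le k,\qquad\operatorname{tr}\Gamma^*\le\operatorname{tr}(\Sigma^{-1}+\rho^{-2}I)^{-1}\le\rho S.\tag{14}$$
Each $\Delta_i$ is a difference of two vectors with the law of this residual. By Borell's lemma, $\operatorname{tr}\hat\Gamma\le C\ell^2\rho S=\tilde O(d^2/k)$ except with negligible probability, and $\mathbb E(\Delta_i^{\mathsf T}A^{-1}\Delta_i)^2\le Ck^2$.

Given $Y$, we have $\Gamma_Y\preceq\mathbb E[\Delta_i\Delta_i^{\mathsf T}\mid Y]\preceq4\Gamma_Y$, and correlations between the summands decay geometrically. Write $\|E\|_A$ for the Frobenius norm of $A^{-1/2}EA^{-1/2}$. Since $\Gamma_Y\preceq B\preceq A$,
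$$\mathbb E\|\hat\Gamma\|_A^2\le16\operatorname{tr}(A^{-1}\Gamma)+Ck^2/n\le Ck.\tag{15}$$

*Progress.* Suppose that $r(A)>k/\ell^3$. Let
$$Q=A^{-1}-(A+\Sigma)^{-1}\succeq B^{-1}-(B+\Sigma)^{-1}-\rho^{-2}I.$$
Apply Lemma 5 after whitening by $B$, noting that $r(B)\ge r(A)$. With (14), and the exponent in $\rho$ large enough, this gives
$$\mathbb E\operatorname{tr}(Q\hat\Gamma)\ge\operatorname{tr}(Q\Gamma)\ge c\,\delta^2r(A)/\ell^4-S/\rho\ge k/\ell^{10}.$$
For $E\succeq0$, we have $\operatorname{tr}E-\frac12\operatorname{tr}E^2\le\log\det(I+E)\le\operatorname{tr}E$. Hence, for $0\le\eta\le1$,
$$\Phi(A)-\Phi(A+\hat\Gamma)\ge\Phi(A)-\Phi(A+\eta\hat\Gamma)\ge\eta\operatorname{tr}(Q\hat\Gamma)-\tfrac12\eta^2\|\hat\Gamma\|_A^2.$$
Take $\eta=c\ell^{-10}$. By (15), the expected decrease in $\Phi$ is at least $2k/\ell^{21}$. The decrease lies in $[0,k]$, so it is at least $k/\ell^{21}$ with probability at least $\ell^{-21}$.

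This holds conditionally on the past, because each batch starts from a fresh draw. Both $\Phi(A)$ and $r(A)$ are non-increasing, and $\Phi$ can decrease by at most $k$ in total. So after $\lceil\ell^{44}\rceil$ batches, $r(A)\le k/\ell^3$ except with negligible probability. The trace has then grown by $\tilde O(d^2/k)$.

*Rescaling.* Return $A'=\kappa A$, with $\kappa=4(1+10\delta)$. Every eigenvalue of $A^{-1}\Sigma$ is at most $S^2$, so those above $\delta$ contribute at most $C\ell\cdot k/\ell^3\le\delta k$ to $\Phi(A')$. For $x<\delta$, we have $\log(1+x/\kappa)\le(1+\delta)\log(1+x)/\kappa$. Therefore
$$\Phi(A')\le\frac{(1+\delta)k}\kappa+\delta k\le\frac k{4(1+\delta)^2}.\qquad∎$$
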